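# On Non-Existence of Algorithms for Latency Optimal Coded Storage in Geo-Distributed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geo-distributed store keeps $k$ files on $n$ nodes, one file's worth of data per node, and its read latencies are set by the inter-node round-trip times (RTTs). Acharya, Kumar and Cadambe gave lower bounds on worst-case and average latency, determined when uncoded placement meets both, and asked for optimal codes on the remaining networks. We show that, when sub-packetization is unrestricted, no algorithm can find these codes, whatever its running time. Call the amount by which a code's average latency exceeds the lower bound its *excess*. Among worst-case optimal codes, a finite search over scalar linear codes comes within a factor $k-1$ of the least excess. This is asymptotically best possible: for every $\varepsilon>0$ and every sufficiently large fixed $k$, no algorithm achieves the factor $(1-\varepsilon)k$, even for metric RTTs. Further, for every fixed $k\ge4$, no algorithm approximates the least average latency itself within a factor $1+1/(500k^4)$, even on metric networks whose extended graph has chromatic number $k+1$. Both impossibility results hold whether the optimization is over linear codes or over all codes.

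## I. Introduction

When a data store is spread over distant sites, the time to read a file is governed by the farthest site that must be contacted. Storing combinations of files can shorten this time [2]. Acharya, Kumar and Cadambe [1] formulated the resulting design problem: minimize the system average latency while keeping the worst-case latency of every node at its minimum. They proved a lower bound on the average, and showed that an uncoded scheme attains it exactly when an associated *extended graph* is $k$-colorable. For chromatic number $k+1$ they constructed binary codes, leaving open whether these include an optimal one. They posed the search for optimal codes in general as an open problem.

**Example 1** (from [1]). Three files are stored on a ring of four nodes with unit RTT between adjacent nodes. The lower bound on average latency is $8/12$. The placement $(W_1,W_2,W_3,W_2)$ gives $10/12$, while $(W_1,W_2,W_3,W_1+W_2+W_3)$ gives $9/12$. Coding halves the excess over the bound.

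**Example 2.** A node stores $W_4$, and its two nearest nodes store $W_1+MW_2+W_3$ and $W_1+M'W_2+W_4$. Here $M,M'$ are invertible matrices acting on the sub-packets. These three nodes can decode $W_3$ exactly when $M=M'$. Low latency can therefore depend on solving equations in matrices of unknown size.

This paper shows that the open problem has no algorithmic solution. It also determines, to first order in $k$, how close to the least excess an algorithm can come.

Work following [1] has studied low-latency codes that are worst-case optimal [3] and non-uniform demands [4]. The closest result is that of Pathegama and Cadambe [5], who proved that exact minimization is NP-hard for each $k\ge3$. That leaves open both exhaustive search and approximation. Li [6] and Kühne and Yashfe [7] proved that exact solvability of network coding and entropic representability of matroids are undecidable, and unconditional information inequalities were recently treated in [8]. Undecidability of exact solvability does not by itself give a gap for average latency, because a code could abandon one equation out of many at little cost. Uncomputability of approximation is known in other models, such as nonlocal games [9] and Gaussian networks [10]. Our proofs do not use these results.

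The main step here is to build decoding constraints that can either all be satisfied, or of which every code violates almost all. Several ingredients are borrowed. Reading permutations from coded symbols follows the use of Dowling geometries in [7]. Simulating counter machines in finite and solvable groups is due to Slobodskoi, Kharlampovich, and Kharlampovich, Myasnikov and Sapir [11]–[13]. The majority argument is that of Blum, Luby and Rubinfeld [14], and the amplification is a form of direct product testing [15].

Section II gives the model and Section III the main results. Section IV turns constraint systems into networks, and Section V constructs the systems. Section VI applies the results to sub-packetization, and Section VII concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

A network has $n\ge k$ nodes and symmetric rational RTTs $\tau(i,j)$, with $\tau(i,j)>0$ for $i\ne j$ and $\tau(i,i)=0$. It is *metric* if $\tau$ obeys the triangle inequality. We write $[k]=\{1,\dots,k\}$ and $W_I=(W_j)_{j\in I}$.

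**Definition 1** (Storage code). A code $\mathcal C$ consists of a finite alphabet $\Sigma$ of size $q\ge2$ and a function $X_i:\Sigma^k\to\Sigma$ of the files $W_1,\dots,W_k$ for each node $i$. Together these functions must determine all files. The code is *linear*, with sub-packetization $\alpha$, if $\Sigma=\mathbb F^\alpha$ and every $X_i$ is $\mathbb F$-linear. A linear code is *scalar* if $\alpha=1$ and *binary* if $\mathbb F=\mathbb F_2$.

A linear code over any finite field of characteristic two is a binary linear code with a larger $\alpha$.

### A. Latency and Excess

For a list $S$ of nodes, or of functions $\Sigma^k\to\Sigma$, let $D(S)\subseteq[k]$ index the files that $S$ determines. The *balls* of node $i$ are the sets $B_i(d)=\{v:\tau(i,v)\le d\}$. The latency of file $j$ at node $i$ and the average latency are
$$l_j^{(i)}=\min\{d: j\in D(B_i(d))\},\qquad L_{avg}(\mathcal C)=\frac1{kn}\sum_{i}\sum_{j}l_j^{(i)}.$$
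Let $0=\lambda_0^{(i)}\le\lambda_1^{(i)}\le\cdots$ be the sorted RTTs to node $i$. The bounds of [1] are
$$\max_j l_j^{(i)}\ge\lambda_{k-1}^{(i)},\qquad L_{avg}(\mathcal C)\ge L_{lb}:=\frac1{kn}\sum_i\sum_{m=0}^{k-1}\lambda_m^{(i)}.$$
A code is *worst-case optimal* if it meets the first bound at every node. Equivalently, every ball with at least $k$ nodes decodes all files. MDS codes have this property.

**Definition 2.** The *excess* of a code is $E(\mathcal C)=L_{avg}(\mathcal C)-L_{lb}$.

The problem of [1] is to minimize $L_{avg}$, or equivalently $E$, over worst-case optimal codes.

Define the *deficiency* of $S$ as $\operatorname{def}(S)=\min(|S|,k)-|D(S)|$. It is nonnegative by counting, and we call $S$ *tight* if it is zero. Writing each latency as an integral over $d$ gives
$$kn\,E(\mathcal C)=\sum_iE_i,\qquad E_i:=\int_0^\infty\operatorname{def}(B_i(d))\,\mathrm dd. \tag{1}$$

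When each node has a unique set of $k$ nearest nodes, counting itself, the *extended graph* $\mathcal H$ of [1] joins two nodes whenever one of these sets contains both.

### B. Types and Labels

A function $Z:\Sigma^k\to\Sigma$ is *Latin in $j$* if it is a bijective function of $W_j$ for every value of the other files. It has *type* $J$ if it is Latin in each $j\in J$ and does not depend on any other file.

Fix a symbol $0\in\Sigma$, and let $ye_i$ be the message with $y$ in position $i$ and $0$ elsewhere. For $Z$ of type $J$ and $i,j\in J$, define permutations of $\Sigma$ by
$$\varphi_i(Z):y\mapsto Z(ye_i),\qquad \sigma_{ij}(Z)=\varphi_i(Z)^{-1}\varphi_j(Z).$$
The *label* $\sigma_{ij}(Z)$ sends $y$ to the unique $y'$ with $Z(y'e_i)=Z(ye_j)$. For $i,j,l\in J$,
$$\sigma_{ij}(Z)=\sigma_{li}(Z)^{-1}\sigma_{lj}(Z). \tag{2}$$

**Proposition 1.** Let $D=D(S)$ and $K=[k]\setminus D$.

(a) If $|D|=|S|$, every member of $S$ depends only on $W_D$.

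(b) Suppose $|D|=|S|-1$, and $Z,Z'\in S$ have types that both meet $K$. Then the two types have the same intersection with $K$, and $\sigma_{ij}(Z)=\sigma_{ij}(Z')$ for all $i,j$ in it.

*Proof.* The list $S$ takes at most $q^{|S|}$ values. These fall into $q^{|D|}$ nonempty classes according to the value of $W_D$. In (a), each class must be a singleton.

In (b), $Z$ takes all $q$ values on each class. So each class has exactly $q$ members, and $Z$ distinguishes them. The same holds for $Z'$. Hence two messages with equal $W_D$ agree in $Z$ if and only if they agree in $Z'$. Apply this first to messages differing in one file of $K$, and then to $y'e_i$ and $ye_j$. ∎

In particular, a single node is tight exactly when it is *uncoded*, that is, when it stores a bijective image of one file.

## III. Main Results

An *algorithm* must halt on every input of the stated form, but its running time is unrestricted. It *separates* two cases if it answers correctly whenever one of them holds.

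**Theorem 1** (Achievability). Let $k\ge2$, and let $\mathbb F$ be a finite field with more than $kn$ elements. On any network, for every worst-case optimal code $\mathcal C$ there is a worst-case optimal scalar linear code $\mathcal C'$ over $\mathbb F$ with
$$E(\mathcal C')\le(k-1)E(\mathcal C).$$

*Proof.* See Appendix A. ∎

Searching the finitely many scalar codes over one such field therefore approximates the least excess within a factor $k-1$. Asymptotically, no algorithm does better.

**Theorem 2** (Matching converse). For each $\varepsilon\in(0,1)$ there is a $k_0$ such that the following holds for every fixed $k\ge k_0$. No algorithm, given a metric network and a rational $E_0>0$, separates these cases:

- Some worst-case optimal binary linear code has $E\le E_0$.
- Every code has $E>(1-\varepsilon)kE_0$.

The next result concerns the average latency itself. It needs only four files, and it applies to the class of networks for which [1] constructs codes.

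**Theorem 3** (Four files suffice). Fix $k\ge4$. Consider metric networks with inter-node RTTs in $\{15,20,21,25,30\}$, unique sets of $k$ nearest nodes, and $\chi(\mathcal H)=k+1$. No algorithm, given such a network and a rational $L$, separates these cases:

- Some worst-case optimal binary linear code has $L_{avg}\le L$.
- Every code has $L_{avg}>\left(1+\frac1{500k^4}\right)L$.

The latencies of a given code are computable. Hence no algorithm can always output a code within the stated factors of the optimum. This remains true for any class of codes containing the worst-case optimal binary linear ones. In particular, it does not help to admit nonlinear codes or to drop the worst-case constraint.

Theorems 2 and 3 are proved in Section V.

## IV. From Constraint Systems to Networks

A network cannot prescribe which files a node must decode. It only charges for how many are missing. This section shows that such charges can nevertheless enforce specific constraints.

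**Definition 3.** A *system* has a finite set of *servers* and a finite list of *blocks*. Each server $Z$ has a prescribed type $J(Z)\subseteq[k]$ with $|J(Z)|\ge2$, and a color $c(Z)\in J(Z)$. An *assignment* gives each server a function $\Sigma^k\to\Sigma$, denoted by the same letter. Each block is a list of constraints of the following two kinds, where $Q$ is a set of servers and $I\subseteq[k]$.

- A *basis constraint* $(Q,I)$ has $|Q|+|I|=k-1$. It *holds* if $Q$, $W_I$ and some one extra file determine all files.
- An *agreement constraint* $(Q,I,K)$ has $K\subseteq[k]\setminus I$, $|K|\ge2$ and $|Q|+|I|=k-|K|$, with a marked element $\kappa\in K$. Its *cost* is the least deficiency of $(X,Q,W_I)$ over all $X:\Sigma^k\to\Sigma$.

An assignment is *perfect* if it is binary linear, gives all servers their prescribed types, satisfies all basis constraints, and has the following property for each agreement constraint. Some one extra file, together with $Q$ and $W_I$, determines all files outside $K$, and adding $W_{K\setminus\{\kappa\}}$ determines all files.

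**Remark 1.** Suppose $Z,Z'$ have type $J$, with distinct $i,j\in J$ and $z\notin J$. If the basis constraint $(\{Z,Z'\},[k]\setminus\{i,j,z\})$ holds, then $\sigma_{ij}(Z)\ne\sigma_{ij}(Z')$. Indeed, the extra file must be $W_z$. If both labels sent some $y\ne0$ to $y'$, the distinct messages $ye_j$ and $y'e_i$ could not be told apart.

### A. Construction of the Network

Fix an integer $\Delta\ge2$. A *site* is a set of $k$ nodes at mutual RTT $3\Delta$.

Each server is a node in a site of its own, with $k-1$ new *companion* nodes. The same is done for $k$ further nodes $R_1,\dots,R_k$, called *roots*. Servers and roots are shared by all blocks.

Each block has a private site of *anchors* $A_1,\dots,A_k$, and private nodes called *probes*. Every probe has $k-1$ listed neighbors, divided into inner and outer ones as in Table I. There $A_I=\{A_m:m\in I\}$, and $Z$ ranges over the servers occurring in the block.

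**Table I.** The probes of a block.

| Kind | One probe for each | Inner neighbors | Outer neighbors |
|---|---|---|---|
| 1 | $l\in[k]$ and pair $\{x,y\}\subseteq[k]$ | $R_l,\ A_{[k]\setminus\{x,y\}}$ | none |
| 2 | $l\in[k]$ and pair $\{x,y\}\subseteq[k]\setminus\{l\}$ | $R_l,\ A_{[k]\setminus\{l,x,y\}}$ | $A_l$ |
| 3 | $Z$ and $l\in J(Z)$ | $R_l,\ A_{[k]\setminus\{l,x,y\}}$ | $Z$ |
| 4 | $Z$ | $Z,\ A_{J(Z)\setminus\{c(Z),y\}}$ | $A_{[k]\setminus J(Z)}$ |
| 5 | basis constraint | $Q,\ A_I$ | none |
| 6 | agreement constraint | $Q,\ A_I$ | $A_{K\setminus\{\kappa\}}$ |

For kind 3, fix any distinct $x,y\ne l$ with $c(Z)\in\{l,x,y\}$. For kind 4, fix any $y\in J(Z)\setminus\{c(Z)\}$.

A probe is at RTT $4\Delta$ from its inner neighbors. Its outer neighbors are at RTT $4\Delta+1$ for kind 6, and $5\Delta$ otherwise. All remaining pairs of nodes are at RTT $6\Delta$.

All inter-node RTTs lie in $[3\Delta,6\Delta]$, so the network is metric. The $k$ nearest nodes of a site node are its site. Those of a probe are itself and its listed neighbors.

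### B. Properties of the Network

The *excess of a block* is the sum of $E_i$ over its anchors and probes. It is an integer. Let $n_s$ be the number of servers plus $k$. Let $\nu$ be the total number of agreement constraints over all blocks.

**Proposition 2.**

(a) If the system has a perfect assignment, some worst-case optimal binary linear code has $knE\le\nu+3\Delta n_s$.

(b) For any code, the files can be renumbered so that every block of excess less than $\Delta$ has three properties. Its servers have their prescribed types, its basis constraints hold, and its excess is at least the total cost of its agreement constraints.

*Proof.* See Appendix B. ∎

## V. Constraint Systems from Solvable Groups

### A. An Undecidable Problem with a Robust Test

Let $\Gamma$ be a group given by a finite presentation, and let $w$ be a nonempty word in its generators and their inverses. Call $(\Gamma,w)$ *trivial* if $w=1$ in $\Gamma$. Call it *realizable* if, for some $\alpha\ge1$, there is a homomorphism $\rho:\Gamma\to GL_\alpha(\mathbb F_4)$ whose image is solvable of derived length at most three and for which $\rho(w)-\mathrm{Id}$ is invertible.

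**Proposition 3.** No algorithm separates trivial pairs from realizable pairs.

*Proof.* This is a variant of results in [11]–[13]. Appendix C gives a direct proof of the form needed here. ∎

Solvability provides finite sets that are almost invariant under multiplication. On such a set, a condition that holds only on average forces every relation of $\Gamma$.

**Proposition 4.** Given $(\Gamma,w)$ and a rational $\eta>0$, one can compute a finite nonempty set $F$, a finite set $P$ of words containing $w$, and an injective partial map $u\mapsto\gamma u$ of $F$ for each $\gamma\in P$. Each map is defined on at least $(1-\eta)|F|$ points, and the following hold.

(a) If $(\Gamma,w)$ is realizable by $\rho$, there are invertible matrices $\rho_u$, $u\in F$, with $\rho_{\gamma u}=\rho(\gamma)\rho_u$ whenever $\gamma u$ is defined.

(b) Let $(\Gamma,w)$ be trivial, and let $f,g$ map $F$ into a group. Suppose that, for each $\gamma\in P$, at least $70\%$ of the pairs $(u,v)\in F^2$ have $\gamma u,\gamma v$ defined and
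$$f(\gamma u)^{-1}g(\gamma v)=f(u)^{-1}g(v). \tag{3}$$
Then at least $70\%$ of the points $u$ have $wu$ defined and $f(wu)=f(u)$.

*Proof.* See Appendix D. ∎

For a tuple $x\in F^s$, let $[x]$ be its class under the equivalence relation generated by $x\sim\gamma x$, where $\gamma\in P$ acts on all coordinates. In case (a), each matrix $\rho_{x_i}^{-1}\rho_{x_j}$ depends only on $[x]$.

### B. Proof of Theorem 3

Apply Proposition 4 with $\eta=1/200$. The servers are listed in Table II, where $u,v\in F$. The server $Z'_u$ exists when $wu$ is defined.

**Table II.** The servers for Theorem 3.

| Server | Type | Color | Content in the realizable case |
|---|---|---|---|
| $Z_{u,v}$ | $\{1,2,3\}$ | 1 | $\rho_uW_1+\rho_vW_2+W_3$ |
| $Z'_u$ | $\{1,2,3\}$ | 3 | $\rho_{wu}W_1+W_2+W_3$ |
| $U_u$ | $\{1,3,4\}$ | 4 | $\rho_uW_1+W_3+W_4$ |
| $V_v$ | $\{2,3,4\}$ | 4 | $\rho_vW_2+W_3+W_4$ |
| $Y_{[u,v]}$ | $\{1,2,4\}$ | 4 | $W_1+\rho_u^{-1}\rho_vW_2+W_4$ |

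The block of $(u,v)$ has agreement constraints on the three pairs
$$(Z_{u,v},U_u),\qquad(Z_{u,v},V_v),\qquad(Z_{u,v},Y_{[u,v]}).$$
When $wu$ is defined, it also has an agreement constraint on $(Z'_u,U_{wu})$ and the basis constraint $(\{Z_{u,v},Z'_u\},[k]\setminus\{1,3,4\})$. In each agreement constraint, $I=[k]\setminus[4]$ and $K$ is the intersection of the two types. The mark $\kappa$ is the first server's color if that lies in $K$, and is arbitrary otherwise.

Take $\Delta=5$. Repeat all blocks equally often until their number $b$ is at least $840kn_s$. A block has at most $k+k(k-1)^2+29$ nodes, so $kb\le n\le2k^3b$. Set
$$L=L_{lb}+\frac{\nu+15n_s}{kn}.$$
Since $L_{lb}\le25$ and $\nu\le4b$, we have $L\le26$.

*Chromatic number.* Give $A_m$ the color $m$, each root the color $k+1$, and each server its color from Table II. By Table I, the listed neighbors of every probe have distinct colors. Each probe or companion lies in only one set of $k$ nearest nodes, so the coloring extends to them. Conversely, the probes of kind 1 make $R_1$ and the anchors of a block a clique. Thus $\chi(\mathcal H)=k+1$.

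*Realizable case.* We check that Table II is a perfect assignment, with $W_4$ as the extra file in all constraints.

In an agreement constraint, the second server reveals its terms in $W_K$. Those of the first server are an invertible multiple of these, so its remaining file is decoded. Either file of $K$ then gives the other.

In the basis constraint, $W_2$ is known, and subtracting the two servers reveals $(\rho(w)-\mathrm{Id})\rho_uW_1$. This gives $W_1$ and then $W_3$. By Proposition 2(a), some worst-case optimal binary linear code has $L_{avg}\le L$.

*Trivial case.* Take any code, renumber the files by Proposition 2(b), and consider a block of excess less than $5$. The two types in an agreement constraint cover $[4]$. If its cost were zero, Proposition 1(a) would make $k-1$ functions decode all $k$ files. So the cost is at least one. If it equals one, exactly two files are undecoded, both in $[4]$. By Proposition 1(b) they form $K$, and the two servers have equal labels on $K$.

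Every block therefore has excess at least its number of agreement constraints, which is at most four. Call $(u,v)$ *good* if equality holds for some copy of its block.

Put $f(u)=\sigma_{31}(U_u)$ and $g(v)=\sigma_{32}(V_v)$, using the identity when the server lacks its prescribed type. For a good pair, (2) and Remark 1 give
$$\sigma_{12}(Y_{[u,v]})=f(u)^{-1}g(v),\qquad f(wu)\ne f(u)\ \text{ if $wu$ is defined}. \tag{4}$$

Suppose at least $6/7$ of the pairs are good. For each $\gamma\in P$, the fraction of pairs for which $(u,v)$ is good and $(\gamma u,\gamma v)$ is defined and good is at least $1-\frac27-2\eta>0.7$. These two pairs have the same server $Y$, so (3) holds. Proposition 4(b) gives $f(wu)=f(u)$ for at least $70\%$ of the points $u$. One of them is the first entry of a good pair, contradicting (4).

Hence $knE\ge\nu+b/7$. Since $15n_s\le b/56$,
$$L_{avg}-L\ge\frac{b}{8kn}\ge\frac1{16k^4}>\frac{L}{500k^4}.$$
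The network and $L$ are computable from $(\Gamma,w)$, so the theorem follows from Proposition 3. ∎

### C. Proof of Theorem 2

Two improvements are needed. Almost every agreement constraint must fail in the trivial case, and each failure must cost almost $k$. The next proposition provides the first.

For $x\in F^s$, let $x^{(i)}$ be $x$ with $x_i$ replaced by $wx_i$, when this is defined. A *test* consists of a $t$-subset $K\subseteq[s]$ and tuples $x^1,\dots,x^r\in F^s$ that coincide on $K$.

**Proposition 5.** For each $\delta\in(0,1)$ there are integers $s>t\ge2$ and $r\ge2$ with the following property. Let $(\Gamma,w)$ be trivial, and take $F$ from Proposition 4 with $\eta=1/(20s)$. For $a\in[r]$ and $i\in[s]$, let $\varphi_i^a(x)$ be a permutation of $\Sigma$ depending only on $[x]$, and put $\sigma_{ij}^a=(\varphi_i^a)^{-1}\varphi_j^a$. Assume that
$$\sigma_{ij}^a(x)\ne\sigma_{ij}^a(x^{(i)})\quad\text{whenever $i\ne j$ and $x^{(i)}$ is defined}. \tag{5}$$
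Say a test *passes* if $\sigma^1_{ij}(x^1)=\dots=\sigma^r_{ij}(x^r)$ for all $i,j\in K$. Then the fraction of tests that pass is less than $\delta$.

*Proof.* See Appendix E. ∎

Fix a rational $\delta\in(0,\varepsilon/4]$, take $s,t,r$ as above, and let $k\ge s+2r+t$. Given $(\Gamma,w)$, compute $F$ with $\eta=1/(20s)$. Split $[k]$ into $[s]$, $M=\{s+1,\dots,s+r\}$ and the remainder $\Lambda$.

For each $a\in[r]$ and class $[x]$ there is a server $Z_{a,[x]}$ of type $[s]\cup\{s+a\}$. For each $m\in\Lambda$ there is a server $N_m$ of type $M\cup\{m\}$. Colors and marks are arbitrary. One block contains all of the following.

1. For all $a$, $x$ and $i\ne j$ with $x^{(i)}$ defined, the basis constraint $(\{Z_{a,[x]},Z_{a,[x^{(i)}]}\},[k]\setminus\{i,j,k\})$.
2. For each set $Q$ of $r$ servers $N_m$, the basis constraint $(Q,[k]\setminus(M\cup\{1\}))$.
3. For each test, the agreement constraint $(Q,[s]\setminus K,K)$, where $Q$ consists of $Z_{1,[x^1]},\dots,Z_{r,[x^r]}$ and all the $N_m$.

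If $[x]=[x^{(i)}]$ ever occurs, Proposition 4(a) shows that $(\Gamma,w)$ is not realizable, and the reduction answers at once. So assume that the two servers in item 1 are always distinct.

Let $\nu_0$ be the number of tests, and take $\Delta=k\nu_0$. Repeat the block until $3\Delta n_s\le\delta\nu$. Set $E_0=(1+\delta)\nu/(kn)$.

*Realizable case.* Choose distinct nonzero elements $z_m$, $m\in\Lambda$, in a finite extension of $\mathbb F_4$, and assign
$$Z_{a,[x]}=\sum_{i=1}^s\rho_{x_1}^{-1}\rho_{x_i}W_i+W_{s+a},\qquad N_m=W_m+\sum_{a=1}^rz_m^aW_{s+a}.$$
Item 1 holds with extra file $W_k$, because the two servers reveal $\rho_{x_i}W_i+\rho_{x_j}W_j$ and $\rho(w)\rho_{x_i}W_i+\rho_{x_j}W_j$. Item 2 holds with extra file $W_1$, by the Vandermonde determinant.

In item 3, the extra file $W_{s+1}$ reveals $\sum_{i\in K}\rho_{x^1_i}W_i$. The terms in $W_K$ can then be cancelled from every $Z_{a,[x^a]}$. This gives $W_M$ and hence $W_\Lambda$, and adding $W_{K\setminus\{\kappa\}}$ gives $W_\kappa$. The assignment is perfect, so Proposition 2(a) gives a worst-case optimal binary linear code with $E\le E_0$.

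*Trivial case.* Take any code and a copy of the block with excess less than $\Delta$. By Proposition 2(b) and Remark 1, the permutations $\varphi_i(Z_{a,[x]})$ satisfy (5). So more than $(1-\delta)\nu_0$ tests fail.

For a failing test and any function $X$, let $D$ be the decoded set of $(X,Q,W_{[s]\setminus K})$. This list has $k-t+1<k$ members.

We claim that $M\not\subseteq D$. Otherwise the servers $N_m$ give $\Lambda\subseteq D$, so $D\supseteq[k]\setminus K$. If this inclusion were strict, Proposition 1(a) would put $K$ inside $D$ as well, which is impossible. So $D=[k]\setminus K$, and Proposition 1(b) makes the test pass. This proves the claim.

In item 2 the extra file must be $W_1$. In view of the types, any $r$ servers $N_m$ and their $r$ files $W_m$ therefore determine $W_M$. By the claim, $|D\cap\Lambda|<r$. Thus $|D|\le s+2r$, and the constraint costs at least $k-t-s-2r$.

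The copy has excess at least $(1-\delta)(k-t-s-2r)\nu_0$, and so does any copy of excess at least $\Delta$. Summing over the copies,
$$\frac{E}{E_0}\ge\frac{1-\delta}{1+\delta}\,(k-t-s-2r).$$
Since $s,t,r$ depend only on $\varepsilon$, this exceeds $(1-\varepsilon)k$ for all large $k$. The theorem follows from Proposition 3. ∎

## VI. Application to Sub-Packetization

One might hope to make the problem finite by bounding the alphabet in terms of the size of the network. Every computable bound loses almost the full factor allowed by Theorem 1.

**Corollary 1.** Let $q(n)\ge2$ be any computable function.

(a) Let $\varepsilon\in(0,1)$ and $k\ge k_0(\varepsilon)$. Some metric network has a worst-case optimal binary linear code $\mathcal C$ such that every code with alphabet size at most $q(n)$ has excess greater than $(1-\varepsilon)kE(\mathcal C)$.

(b) Let $k\ge4$. Some metric network with $\chi(\mathcal H)=k+1$ has a worst-case optimal binary linear code $\mathcal C$ such that every code with alphabet size at most $q(n)$ has average latency greater than $\left(1+\frac1{500k^4}\right)L_{avg}(\mathcal C)$.

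*Proof.* Otherwise, searching all codes with alphabet size at most $q(n)$ would separate the cases of Theorem 2 or Theorem 3, respectively. ∎

The codes constructed in [1] for $\chi(\mathcal H)=k+1$ are scalar and binary. Part (b) with $q(n)=2$ shows that, for every $k\ge4$, that family need not contain an optimal code.

## VII. Conclusion and Future Work

With four or more files, exact decoding and unrestricted sub-packetization, latency optimal codes cannot be found by any algorithm. For the excess over the bound of [1], the best factor that an algorithm can guarantee is $(1-o(1))k$, and scalar linear codes achieve it.

We have not settled whether the optimum is computable for $k=3$. For the average latency itself, the gap in Theorem 3 is small, and the best achievable factor remains open. It would also be useful to identify network geometries on which bounded sub-packetization is optimal.

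## Appendix

### A. Proof of Theorem 1

We use generic coefficients, as in [16], to keep every tight ball tight. Let $J_v$ be the set of files on which node $v$ depends in $\mathcal C$. Put $X'_v=\sum_{j\in J_v}c_{vj}W_j$, with indeterminates $c_{vj}$.

For each node, consider its tight balls of size less than $k$ and its smallest ball of size at least $k$. The latter is also tight. This gives at most $kn$ balls in all.

Let $B$ be one of them, and let $J\subseteq D(B)$. Fix the files outside $J$. The nodes $v\in B$ with $J_v\cap J\ne\emptyset$ must distinguish $q^{|J|}$ messages, so there are at least $|J|$ of them. By Hall's theorem, the files in $D(B)$ can be matched to distinct nodes of $B$ that depend on them. The corresponding minor of $(c_{vj})$ is a nonzero multilinear polynomial.

The product of these minors has degree at most $kn<|\mathbb F|$ in each variable. It is therefore nonzero at some point over $\mathbb F$, and this point defines $\mathcal C'$.

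If $|B|\ge k$, then $B$ decodes all files in $\mathcal C'$. So $\mathcal C'$ is worst-case optimal. If $|B|<k$, Proposition 1(a) gives $J_v\subseteq D(B)$ for all $v\in B$, so $B$ still decodes $D(B)$.

Every ball that is not tight in $\mathcal C$ has at most $k-1$ nodes. Its deficiency is at least one in $\mathcal C$ and at most $k-1$ in $\mathcal C'$. The theorem follows from (1). ∎

### B. Proof of Proposition 2

(a) Store the perfect assignment on the servers, $W_m$ on every $A_m$, and $\sum_{m\ne l}W_m$ on $R_l$. The companions of a server or root store all files but one, the omitted file being in its type. Each site then decodes all files.

The probes are uncoded:

- Kind 1 stores $W_l$ if $l\in\{x,y\}$, and $W_x$ otherwise.
- Kinds 2 and 3 store $W_x$. With their inner neighbors they decode $[k]\setminus\{l\}$.
- Kind 4 stores $W_y$. With its inner neighbors it decodes $J(Z)$.
- Kinds 5 and 6 store the extra file of their constraint.

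Every probe decodes all files from its listed neighbors, so the code is worst-case optimal. Only two sorts of ball can fail to be tight. A server or root alone contributes at most $3\Delta$ to (1). A probe of kind 6 with its inner neighbors has deficiency at most one, over an interval of length one. This gives the bound.

(b) Take a block of excess less than $\Delta$. Any ball of one of its nodes that persists over an interval of length at least $\Delta$ must be tight. Hence its anchors and probes are uncoded, and its anchor site decodes all files. Each probe of kinds 1–5 is tight together with its inner neighbors, and decodes all files from its listed neighbors. Number the files so that $A_m$ holds $W_m$.

A probe of kind 1 must hold $W_x$ or $W_y$, and $R_l$ must be Latin in the other. Since this holds for every pair $\{x,y\}$, the root $R_l$ is Latin in at least $k-1$ files.

By Proposition 1(a), each probe of kind 2 shows that $R_l$ does not depend on some file in $\{l,x,y\}$. There is only one file on which $R_l$ does not depend. As $k\ge4$, the only element common to all the sets $\{l,x,y\}$ is $l$. So $R_l$ has type $[k]\setminus\{l\}$. The roots are shared, so the numbering is the same for every block of excess less than $\Delta$.

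A probe of kind 3 and its inner neighbors depend on only $k-1$ files. They include $R_l$, so the omitted file is $W_l$. Adding $Z$ determines $W_l$, so $Z$ is Latin in $l$. This holds for every $l\in J(Z)$. The probe of kind 4 shows, by Proposition 1(a), that $Z$ depends on at most $|J(Z)|$ files. Thus $Z$ has type $J(Z)$.

The probes of kind 5 show that the basis constraints hold. Each probe of kind 6 contributes at least the cost of its constraint over the interval $[4\Delta,4\Delta+1)$. ∎

### C. Proof of Proposition 3

Consider deterministic counter machines that start with empty counters and have two halting states, *accept* and *reject*. No algorithm separates the machines that accept from those that reject. This is the classical recursive inseparability theorem, together with the simulation of Turing machines by counter machines [17]. We compute from a machine a pair that is trivial if it accepts and realizable if it rejects.

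*Arithmetic form of the machine.* Encode the counters as the exponents of distinct odd primes in an integer $x$, and use the prime 2 as a clock. An increment of the counter with prime $\pi$ replaces $x$ by $2\pi x$. A conditional decrement replaces $x$ by $2x/\pi$ if $\pi\mid x$, and by $2x$ otherwise, with the appropriate next state.

On configurations $(i,x)$, with $i$ a state and $x\in\mathbb Z$, this gives finitely many rules
$$(i,\,pm+c)\to(i',\,p'm+c')\qquad(m\in\mathbb Z),$$
where $p,p'>0$ and $c/p=c'/p'$. Each rule multiplies $x$ by $p'/p$. The start is $(i_0,1)$.

*The group.* Write $g^h=h^{-1}gh$. The generators are $a,\hat a,b,\hat b$, an element $z_i$ for each state, and two elements $y,y'$ for each rule. Define
$$\partial g=g^{-1}g^{\hat a},\qquad\partial'g=g^{\hat b}g^{-1}.$$
Impose that each of $a,\hat a$ commutes with each of $b,\hat b$, and that $z_{\rm accept}=1$. For each rule impose
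$$y^a=y^{b^p},\quad y'^{\,a}=y'^{\,b^{p'}},\quad\partial y=\partial(z_i^{b^c}),\quad\partial y'=\partial(z_{i'}^{b^{c'}}),\quad\partial'y=\partial'y'.$$
With $g_0=z_{i_0}^b$, let $w=(\partial g_0)^{-1}(\partial g_0)^{\hat b}$.

*Accepting machines.* Call $g$ *flat* if $(\partial g)^{\hat b}=\partial g$. Rearranging this equation, and using $\hat a\hat b=\hat b\hat a$, gives the equivalent condition $(\partial'g)^{\hat a}=\partial'g$. So flatness is determined by $\partial g$, and also by $\partial'g$.

The operation $\partial$ commutes with conjugation by $b$, and $\partial'$ commutes with conjugation by $a$. For each rule and each $m$, the four elements
$$z_i^{b^{pm+c}},\qquad y^{b^{pm}}=y^{a^m},\qquad y'^{\,a^m}=y'^{\,b^{p'm}},\qquad z_{i'}^{b^{p'm+c'}}$$
are therefore all flat or all not flat. If the machine accepts, its run links $g_0$ in this way to a conjugate of $z_{\rm accept}=1$. Then $g_0$ is flat and $w=1$.

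*Rejecting machines.* Let $\Omega_0$ be the set of configurations whose runs end at the same final configuration as the run from $(i_0,1)$. It is closed under the rules in both directions and contains no accepting configuration. Each step raises the exponent of 2 by one, and each configuration has finitely many predecessors. So $\Omega_0$ is finite, and all its values $x$ are positive.

Let $N_0$ be the product of all the $p$ and $p'$, and put
$$\Omega=\{(i,xu):(i,x)\in\Omega_0,\ u\equiv1\bmod N_0\}.$$
Multiplication by such a $u$ preserves residues modulo every $p$ and $p'$, and commutes with multiplication by $p'/p$. Hence $\Omega$ is also closed in both directions. It is periodic in $x$, with some period $N$.

Let $V$ be the additive group of functions $\mathbb Z_N^2\to\mathbb F_3$. Define $g^a(m,x)=g(m+1,x)$ and $g^b(m,x)=g(m,x+1)$. Let $\hat a$ negate the values on the line $m=0$, and let $\hat b$ negate those on $x=0$. These operators satisfy the commutation relations and generate a metabelian group $T$ of signed translations. So $V\rtimes T$ is finite, of derived length at most three.

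Because $-2=1$ in $\mathbb F_3$, the operation $\partial$ keeps the values on $m=0$ and sets the rest to zero. Likewise $\partial'$ keeps the values on $x=0$. Let $z_i(m,x)$ be the indicator of $(i,x)\in\Omega$. For each rule set
$$y(m,x)=z_i(0,\,x+pm+c),\qquad y'(m,x)=z_{i'}(0,\,x+p'm+c').$$
The relation $\partial'y=\partial'y'$ says that $\Omega$ is closed in both directions. The other relations hold by substitution. The word $w$ maps to the indicator of $(0,0)$.

Let $\zeta\in\mathbb F_4$ have order three, and induce the character $g\mapsto\zeta^{\sum_{m,x}g(m,x)}$ from $V$ to $V\rtimes T$. Every conjugate of $w$ is plus or minus the indicator of a point. So $w$ acts diagonally with entries $\zeta^{\pm1}$, and the pair is realizable. ∎

### D. Proof of Proposition 4

Call the generators and their inverses *letters*, and include the words $aa^{-1}$ among the relators. Let $P$ consist of all letters and all nonempty prefixes of $w$ and of the relators. Let $\bar\Gamma$ be the quotient of $\Gamma$ by its third derived subgroup.

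We seek a finite nonempty set $F$, a word $\bar u$ for each $u\in F$, and injective partial maps with domains of the required size, satisfying the following wherever the terms are defined:

1. $\overline{\gamma u}=\gamma\bar u$ in $\bar\Gamma$.
2. $(\gamma a)u=\gamma(au)$ when $a$ is a letter and $\gamma,\gamma a\in P$.
3. $\gamma u=u$ when $\gamma$ is a relator.

Every solvable group satisfies the Følner condition: for each finite subset $P$ and each $\eta>0$, some finite nonempty subset $F$ has $|F\cap\gamma^{-1}F|\ge(1-\eta)|F|$ for all $\gamma\in P$ [18, Ch. 4]. Left multiplication on such a subset of $\bar\Gamma$ satisfies items 1–3.

The true equalities of $\bar\Gamma$ can be enumerated from the relators and the solvability law. All the other requirements are finite checks. Enumerating candidates and equalities in parallel therefore finds suitable data in finite time.

(a) The map $\rho$ factors through $\bar\Gamma$. Take $\rho_u=\rho(\bar u)$ and use item 1.

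(b) For each $\gamma$, fix a $v$ for which (3) holds for at least $70\%$ of the points $u$. Put $\theta(\gamma)=g(\gamma v)g(v)^{-1}$. For those $u$,
$$f(\gamma u)=\theta(\gamma)f(u). \tag{6}$$

Let $\gamma,\gamma a\in P$, with $a$ a letter. Consider (6) for $a$ at $u$, for $\gamma$ at $au$, and for $\gamma a$ at $u$. By injectivity, imposing these in turn excludes at most $30\%$ of $F$ each time. Some $u$ satisfies all three, and item 2 gives $\theta(\gamma a)=\theta(\gamma)\theta(a)$.

Item 3 gives $\theta(\gamma)=1$ for every relator. Hence $\theta$ agrees on $P$ with a homomorphism from $\Gamma$. As $w=1$ in $\Gamma$, we have $\theta(w)=1$, and (6) is the claim. ∎

### E. Proof of Proposition 5

Put $\beta=1/400$ and $\xi=\beta\delta/16$. Choose integers $t,h,r$ with
$$(1-\beta)^{t-1}<\frac\delta8,\qquad h\ge\frac{32t^2}{\beta\delta^2},\qquad(1-\xi)^{r-1}\le\frac\delta2,$$
and let $s=2h-2$. Suppose that a uniformly random test passes with probability at least $\delta$.

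*Step 1: Many faces are almost unanimous.* A *face* is a pair $(K,y)$ with $|K|=t$ and $y\in F^K$. For a face, let $p_a$ be the distribution of the *pattern* $(\sigma^a_{ij}(x))_{i,j\in K}$ when $x$ is a uniform extension of $y$. By the AM–GM inequality,
$$\delta\le\mathbb E\sum_c\prod_{a=1}^rp_a(c)\le\frac1r\sum_{a=1}^r\mathbb E\sum_cp_a(c)^r,$$
where the expectation is over faces. Fix an $a$ with $\mathbb E(\max_cp_a(c))^{r-1}\ge\delta$, and drop it from the notation.

Call a face *steady* if $\max_cp(c)\ge1-\xi$. By the choice of $r$, the fraction $\mu$ of steady faces is at least $\delta/2$.

*Step 2: Tuples sharing $h$ coordinates agree on most labels there.* Choose a uniform $h$-subset $H\subseteq[s]$ and a uniform pair $x,x'$ that coincide on $H$. Let $Y$ be the fraction of $t$-subsets $K\subseteq H$ for which $(K,x_K)$ is steady. Then $\mathbb EY=\mu$.

Two independent $t$-subsets of $H$ meet with probability at most $t^2/h$. Given that they are disjoint, their faces are distributed as two independent uniform faces conditioned on having disjoint coordinate sets. That conditioning changes probabilities by at most $t^2/s$. Hence
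$$\operatorname{Var}Y\le t^2/h+t^2/s\le2t^2/h,$$
and Chebyshev's inequality gives $\Pr(Y<\delta/4)\le\beta$.

Consider the fraction of $t$-subsets $K\subseteq H$ that give a steady face but on which $x$ and $x'$ have different patterns. Its mean is at most $2\xi$, so it exceeds $\delta/8$ with probability at most $\beta$. With probability at least $1-2\beta$, the patterns therefore agree on at least a fraction $\delta/8$ of the $t$-subsets of $H$.

The patterns agree on $K$ exactly when $\varphi_i(x')\varphi_i(x)^{-1}$ is constant over $i\in K$. If no value of this expression occurred more than $(1-\beta)h$ times on $H$, the fraction of such $K$ would be at most $(1-\beta)^{t-1}<\delta/8$. So, with probability at least $1-2\beta$, one value occurs more than $(1-\beta)h$ times. For uniform distinct $i,j\in H$ it follows that
$$\Pr\big(\sigma_{ij}(x)\ne\sigma_{ij}(x')\big)\le4\beta. \tag{7}$$

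*Step 3: One label has product form.* Let $\epsilon_{ij}$ be the probability that $\sigma_{ij}(x)\ne\sigma_{ij}(x'')$ for a uniform pair $x,x''$ coinciding on $\{i,j\}$.

To sample such a pair, choose uniformly two $h$-sets $H,H'$ with intersection $\{i,j\}$, and choose a uniform $x'$. Obtain $x$ by resampling $x'$ outside $H$, and $x''$ by resampling it outside $H'$. Applying (7) twice shows that $\epsilon_{ij}$ averages at most $8\beta$ over distinct $i,j$. Fix distinct $i,j,l$ with
$$\epsilon_{ij}+\epsilon_{li}+\epsilon_{lj}\le24\beta.$$

Let $\psi_{ij}(x_i,x_j)$ be a most likely value of $\sigma_{ij}(x)$ given $x_i,x_j$. It differs from $\sigma_{ij}(x)$ with probability at most $\epsilon_{ij}$, since the collision probability of a distribution is at most its largest mass. Define $\psi_{li}$ and $\psi_{lj}$ in the same way. By (2),
$$\psi_{ij}(x_i,x_j)=\psi_{li}(x_l,x_i)^{-1}\psi_{lj}(x_l,x_j)$$
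except with probability at most $24\beta$. Fix a value $u_0$ of $x_l$ for which this bound still holds, and put $f=\psi_{li}(u_0,\cdot)$ and $g=\psi_{lj}(u_0,\cdot)$. Call $x$ *regular* if
$$\sigma_{ij}(x)=f(x_i)^{-1}g(x_j).$$
At most a fraction $48\beta=0.12$ of all tuples are not regular.

*Step 4: Contradiction.* For each $\gamma\in P$, the fraction of $x$ for which $x$ is regular and $\gamma x$ is defined and regular is at least $1-0.24-s\eta>0.7$. Since $[\gamma x]=[x]$, equation (3) holds at $(x_i,x_j)$ for all these $x$. By Proposition 4(b), $f(wu)=f(u)$ for at least $70\%$ of the points $u$.

The partial map $x\mapsto x^{(i)}$ is injective, and $0.7>0.24$. So there is an $x$ with $f(wx_i)=f(x_i)$ for which both $x$ and $x^{(i)}$ are regular. Then $\sigma_{ij}(x)=\sigma_{ij}(x^{(i)})$, contradicting (5). ∎
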